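# Two-Scale Polling and Worst-Case Complexity for Deterministic Direct Search in Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a smooth function of $n$ variables, an unsuccessful poll along $n+1$ directions bounds the gradient. For a function that is only Lipschitz continuous, descent may be confined to a narrow cone. The known remedies are to poll along a dense set of directions or to smooth the function. We ask how many function values a deterministic poll really needs in order to find a better point or else certify Goldstein stationarity with accuracy $\epsilon$.

A poll set fixed in advance needs of the order of $\epsilon^{-(n-1)}$ values. Any deterministic method that drives the gradient of a convolution smoothing with a given kernel below $\epsilon$ needs at least the same order. We construct an adaptive poll which, given the Lipschitz constant, uses only $\mathcal{O}(\epsilon^{-(n-1)/2})$ values. This order is optimal in every dimension $n\ge 2$. A variant based on comparisons alone loses two logarithmic factors.

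The resulting direct-search method finds an $(\epsilon,\epsilon)$-stationary point of a Lipschitz function bounded below in $\mathcal{O}(\epsilon^{-(n+3)/2})$ evaluations. This is optimal among deterministic descent methods with trial steps of length $\mathcal{O}(\epsilon)$, and within a factor $\mathcal{O}(\epsilon^{-2})$ of optimal among all deterministic methods.

**Keywords:** derivative-free optimization, direct search, worst case complexity, Goldstein stationarity, smoothing function, non-smooth, non-convex

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb{R}^n} f(x),\qquad n\ge 2,$$

where $f$ is locally Lipschitz continuous and only its values are available. Let $\partial f$ be the Clarke subdifferential [3] and $B(x,\delta)$ the closed Euclidean ball. Following Goldstein [8], we measure stationarity by

$$\chi_\delta(x)=\min\{\|g\|: g\in\partial_\delta f(x)\},\qquad \partial_\delta f(x)=\operatorname{co}\bigcup_{y\in B(x,\delta)}\partial f(y),$$

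and call $x$ *$(\delta,\epsilon)$-stationary* when $\chi_\delta(x)\le\epsilon$. The following definition isolates what a direct-search method needs from its poll step.

**Definition 1.1** *Let $L,\delta,\epsilon>0$. A $(\delta,\epsilon)$-poll at $x$ is a deterministic procedure that evaluates $f$ at $x$ and at finitely many other points, with the following guarantee for every $L$-Lipschitz $f$ bounded below: either one of the values is smaller than $f(x)$, or $x$ is $(\delta,\epsilon)$-stationary. The poll is fixed if its points do not depend on $f$.*

Garmanjani and Vicente [7, Section 3] identified what obstructs a complexity analysis of non-smooth direct search: a descent direction can be far from all polling directions. They avoided the obstruction by polling on a smoothing function $\tilde f(\cdot,\mu)$, assumed to be known. If its gradient has Lipschitz constant $\mathcal{O}(1/\mu)$, they reach $\mu\le\epsilon$ and $\|\nabla\tilde f(x,\mu)\|\le\epsilon$ in $\mathcal{O}(|\log\epsilon|\,\epsilon^{-3})$ evaluations of $\tilde f$.

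This leaves open what the obstruction costs in evaluations of $f$ itself. Must a poll come within an angle of order $\epsilon/L$ of every direction, at a cost of order $(L/\epsilon)^{n-1}$? Does smoothing a black-box function save any of this cost?

We will see that neither fixed polls nor smoothing by convolution can lower the exponent $n-1$. Our main result is that it can nevertheless be halved. For $\epsilon\le L/14$, the worst case cost of the best $(\delta,\epsilon)$-poll lies between

$$\left(\frac{L}{14\,\epsilon}\right)^{\frac{n-1}{2}}\qquad\text{and}\qquad 1+8\left(\frac{2^{15}L}{\epsilon}\right)^{\frac{n-1}{2}}. \tag{1}$$

The reason is that $N$ points determine about $N^2$ chords. When $x$ is not stationary, some direction gives descent from every point near $x$. A chord can therefore act as a polling direction, provided that the value at its starting point is not much above $f(x)$. The difficulty is that such low points may be scarce. We resolve it with a coarse poll at a short distance, in which every point does one of two jobs. A high point rules out a whole cone of directions, and a low point serves as the start of many chords. If few low points remain, then few cones remain to be examined, and the two effects cancel.

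Section 2 reviews dense polling and earlier work. Section 3 bounds from below the cost of fixed polls and of smoothing. The new polls are introduced in Section 4. Global convergence and worst case complexity of the resulting method are treated in Sections 5 and 6, and the lower bounds in Section 7. Section 8 states what remains open.

Constants in $\mathcal{O}(\cdot)$ may depend on $n$, and also on $L$ and the initial optimality gap when these are not displayed. We count evaluations only, not arithmetic operations. We write $t_+=\max\{t,0\}$, and $y_1$ for the component of $y$ along the first coordinate vector $e_1$.

## 2 Dense polling and its complexity

For a smooth function, an unsuccessful poll with step size $\alpha$ and sufficient decrease threshold $\rho(\alpha)$ gives $\|\nabla f(x)\|=\mathcal{O}(\alpha+\rho(\alpha)/\alpha)$, see [10]. In the non-smooth case, the role of the negative gradient is taken by the direction in the following standard lemma [8].

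**Lemma 2.1** *(i) If $\chi_\delta(x)>0$, there is a unit vector $v$ such that $f(y+tv)\le f(y)-t\chi_\delta(x)$ whenever $t\ge0$ and $y,y+tv\in B(x,\delta)$.*

*(ii) Let $v$ be a unit vector. If $f(y+tv)\le f(y)-tc$ whenever $t\ge0$ and $y,y+tv$ lie in a given open ball containing $B(x,\delta)$, then $\chi_\delta(x)\ge c$.*

**Proof.** For (i), let $g_*$ be the shortest element of the compact convex set $\partial_\delta f(x)$ and let $v=-g_*/\|g_*\|$. Then $g^\top v\le-\|g_*\|$ on that set, and Lebourg's mean value theorem [3, Theorem 2.3.7] applies. In (ii), the Clarke directional derivative along $v$ is at most $-c$ on $B(x,\delta)$. Hence $g^\top v\le -c$ for all $g\in\partial_\delta f(x)$. ■

Suppose that $f$ is $L$-Lipschitz and that every unit vector is within distance $\theta$ of a unit polling direction. By part (i), an unsuccessful poll gives

$$\chi_\alpha(x)\le L\theta+\frac{\rho(\alpha)}{\alpha}. \tag{2}$$

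This takes $\mathcal{O}(\theta^{-(n-1)})$ evaluations. If $f(x_0)-\inf f\le\Delta$, repeating such polls finds a $(\delta,\epsilon)$-stationary point in

$$\mathcal{O}\left(\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\Big(\frac{L}{\epsilon}\Big)^{n-1}\right) \tag{3}$$

evaluations.

We now place (3) in the literature. Vicente [19] proved the bound $\mathcal{O}(\epsilon^{-2})$ for smooth direct search. Dense directions underlie the non-smooth convergence theory of Audet and Dennis [1]; see [6] for a survey. Palmieri, Rinaldi, and Shashaani [15] bound the expected cost of reaching Goldstein stationarity with a stochastic direct search.

Randomized methods are far cheaper than (3) when $n$ is large. Zhang et al. [20] and Davis et al. [4] obtained dimension-free bounds of order $\delta^{-1}\epsilon^{-3}$, up to logarithms, using gradients. Kornowski and Shamir [12] obtained order $n\delta^{-1}\epsilon^{-3}$ using function values.

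Our concern, as in [7], is with deterministic methods. Jordan et al. [9] and Tian and So [18] showed that their cost must depend on $n$. Kornowski [11] and Ding and Yuan [5] proved that it grows exponentially with $n$. These two papers are the closest to ours. We know of no earlier deterministic upper bound for general Lipschitz functions, with or without gradients, in which the exponent of $1/\epsilon$ grows like $n/2$.

## 3 The cost of fixed polls and of smoothing

The area $\sigma(s)$ of a cap of angular radius $\arcsin s$ on the unit sphere is proportional to $\int_0^s t^{n-2}(1-t^2)^{-1/2}dt$. Rescaling $t$ gives

$$\sigma(s)\le (s/s_0)^{n-1}\sigma(s_0),\qquad 0<s\le s_0\le1. \tag{4}$$

For a unit vector $v$, let $\Pi_v$ denote the orthogonal projection onto $v^\perp$.

**Theorem 3.1** *If $\epsilon\le L/4$, every fixed $(\delta,\epsilon)$-poll has at least $(L/(4\epsilon))^{n-1}$ points.*

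**Proof.** Take $x=0$. For each unit vector $v$, the function

$$f(y)=\max\left\{\tfrac L2\|\Pi_v y\|-2\epsilon\, v^\top y,\ -4\epsilon\delta\right\}$$

is $L$-Lipschitz and bounded below, and $\chi_\delta(0)\ge2\epsilon$ by Lemma 2.1(ii). Some poll point $p$ therefore has $f(p)<0$. This forces the angle between $p$ and $v$ to be at most $\arcsin(4\epsilon/L)$. The corresponding caps cover the sphere, and (4) with $s_0=1$ gives the result. ■

Now let $Z$ be a random vector with density $\varrho$ on $\mathbb{R}^n$, and consider the convolution

$$\tilde f(x,\mu)=\mathbb{E}\,f(x+\mu Z),\qquad \mu>0.$$

This includes the Steklov and Gaussian smoothing functions discussed in [7, Section 7]. For bounded Lipschitz $f$, the function $\tilde f(\cdot,\mu)$ is continuously differentiable, with gradient $\mathbb{E}\,\nabla f(x+\mu Z)$. Fix $A\ge1$ so large that

$$E=\{z:|z_1|\le A,\ \varrho(z)\le A\}$$

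has probability at least $1/2$. The next proof adapts the classical fooling argument of numerical integration [2].

**Theorem 3.2** *Suppose that a deterministic method, started at $x_0$, uses at most $N$ values of $f$, including $f(x_0)$. Suppose that it returns $\hat x$ and $\mu>0$ with $\|\nabla\tilde f(\hat x,\mu)\|\le\epsilon$ for every bounded $L$-Lipschitz $f\ge0$ with $f(x_0)=0$. Then*

$$N\ge\frac1{8A^2}\left(\frac{L}{48A\epsilon}\right)^{n-1}.$$

**Proof.** Run the method on $f\equiv0$. Let $Q$ be the image of the evaluated points under $y\mapsto(y-\hat x)/\mu$, and let $d(z)$ be the distance from $z$ to $Q+\mathbb{R}e_1$. Put $r=\frac14(8A^2N)^{-1/(n-1)}$. Then

$$\mathbb{P}\big(Z\in E,\ d(Z)<2r\big)\le 2A^2N(4r)^{n-1}=\tfrac14,$$

so $E'=\{z\in E:d(z)\ge2r\}$ has probability at least $1/4$. The functions

$$g_t(z)=L\min\{(z_1-t)_+,\ (d(z)-r)_+,\ r\}$$

are bounded, nonnegative, $L$-Lipschitz, zero on $Q$, and nondecreasing in $z_1$. For $z\in E'$, one has $\partial_1g_t(z)=L$ for all $t$ in a subinterval of $[-2A,A]$ of length $r$. Averaging over $t\in[-2A,A]$, we find $t$ with $\mathbb{E}\,\partial_1g_t(Z)\ge Lr/(12A)$.

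The method gives the same output for $f(y)=\mu g_t((y-\hat x)/\mu)$ as for $f\equiv0$. Hence $\epsilon\ge Lr/(12A)$, which is the stated bound. ■

For convolution smoothing and $n\ge5$, the bound $\mathcal{O}(|\log\epsilon|\,\epsilon^{-3})$ of [7] must thus be read as a count of evaluations of $\tilde f$. It cannot hold for evaluations of a black-box $f$. This does not affect the composite functions studied there, whose smoothing functions are explicit.

## 4 Two-scale direct-search methods

Put $k=n-1$. Fix a maximal set $U$ of unit vectors with mutual distances at least $3/4$. Comparing volumes gives $|U|\le4^n$. By maximality, every unit vector $v$ satisfies $u^\top v\ge 23/32>1/\sqrt2$ for some $u\in U$. It is then a positive multiple of $u+y$ for some $y$ in the $k$-dimensional ball

$$B_u=\{y\in u^\perp:\|y\|\le1\}.$$

A poll at $x$ has a step size $\alpha>0$ and a resolution $h\in(0,1/2]$. For each $u\in U$, fix a maximal set $D\subset B_u$ with mutual distances at least $h$. Every point of $B_u$ is within $h$ of $D$, and $M=|D|\le(3/h)^k$. For $z,w,t\in u^\perp$, define the *near* and *far* points

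$$a(z)=x+\alpha h(u+z),\qquad b(w,t)=x+\alpha(u+w)+\alpha h(u+t).$$

We omit the dependence on $u$ from the notation. The chords between these points satisfy

$$b(w,t)-a(t-s)=\alpha(u+w+hs). \tag{5}$$

Since $\sqrt2+\sqrt{10}/2<3$, all near and far points with $\|z\|\le2$, $\|w\|\le1$, and $\|t\|\le3$ lie in $B(x,3\alpha)$.

As $s$ ranges over $B_u$, the right-hand side of (5) sweeps a cone around the coarse direction $u+w$. Generating many differences from two small sets is the idea of the baby-step giant-step method [16]. Here the usable near points depend on $f$, so we need coverings by translates of sets that we do not control. Part (i) below follows the additive complement lemma of Lorentz [13], and part (ii) uses an averaging argument of Stein [17].

**Lemma 4.1** *Let $W\subseteq D$ be nonempty.*

*(i) There is $T\subset3B_u$ with $|T|\le1+(6/h)^k(\log M)/|W|$ such that, for every $s\in B_u$, some $t\in T$ satisfies $\operatorname{dist}(t-s,W)\le2h$.*

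*(ii) There is $T\subset3B_u$ with $|T|\le(16/h)^k/|W|$ such that, for every $s\in B_u$, some $t\in T$ satisfies $\operatorname{dist}(t-s,\operatorname{co}W)\le h$.*

**Proof.** Normalize volume in $u^\perp$ so that $\operatorname{vol}B_u=1$. The balls of radius $h/2$ around the points of $W$ have disjoint interiors. Hence $\operatorname{vol}(W+hB_u)\ge|W|(h/2)^k$.

(i) For $d\in D$, the set $d+W+hB_u$ lies in $3B_u$. A uniformly random $t\in3B_u$ belongs to it with probability at least $p=|W|(h/6)^k$. With $m=\lfloor(\log M)/p\rfloor+1$ independent samples, the expected number of these $M$ sets that are missed is at most $Me^{-pm}<1$. Some set $T$ of at most $m$ points therefore meets them all. Given $s\in B_u$, choose $d\in D$ within $h$ of $s$, and then $t\in T\cap(d+W+hB_u)$.

(ii) Let $C=\operatorname{co}W+hB_u\subseteq\frac32B_u$. By Fubini's theorem,

$$\int\operatorname{vol}\big(C\cap(2c-C)\big)\,dc=2^{-k}(\operatorname{vol}C)^2 .$$

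The integrand vanishes unless $c\in C$. Thus, for some $c\in C$, the symmetric convex body $S=(C-c)\cap(c-C)$ has volume at least $2^{-k}\operatorname{vol}C$. Also $S\subseteq\frac12(C-C)\subseteq\frac32B_u$.

Take a maximal $T'\subset B_u$ for which the sets $t'+\frac12S$, $t'\in T'$, are pairwise disjoint. They lie in $2B_u$, so

$$|T'|\le\frac{4^k}{\operatorname{vol}S}\le\frac{8^k}{\operatorname{vol}C}\le\frac{(16/h)^k}{|W|}.$$

By maximality, $B_u\subseteq T'+S\subseteq T'+c-C$. The set $T=T'+c$ has the required properties. ■

Randomness was used only to prove existence. Below, all choices are made by fixed rules, so the algorithms are deterministic.

The first poll uses only the ordering of the near values. Each coarse direction is served by the near points that rank at least as well as its own.

**Algorithm 4.1 (Ranked poll)**

**Initialization**

The inputs are $x$, $\alpha$, and $h$.

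**For each $u\in U$**

1. **Near poll:** Evaluate $f(a(d))$ for all $d\in D$. List $D$ as $w_1,\dots,w_M$ in nondecreasing order of these values.

2. **Far poll:** For $r=1,\dots,M$, let $T_r$ be given by Lemma 4.1(i) for $W=\{w_1,\dots,w_r\}$. Evaluate $f(b(w_r,t))$ for all $t\in T_r$.

All near points can be evaluated in one parallel batch, and all far points in a second.

The second poll assumes that $f$ is $L$-Lipschitz on $B(x,3\alpha)$, with $L$ known. It discards coarse directions until the near points are low over the whole convex hull of those that remain. Convexity then removes the logarithms from the count. Set

$$\tau=L\alpha h^2,$$

so that $f(a(z))$ changes by at most $\tau$ when $z$ moves a distance $h$ within $2B_u$.

**Algorithm 4.2 (Pruned poll)**

**Initialization**

The inputs are $x$, $f(x)$, $\alpha$, $h$, and $L$.

**For each $u\in U$**

1. **Near poll:** Evaluate $f(a(d))$ for all $d\in D$. Set $W=D$.

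2. **Pruning:** Repeat the following while there are $d\in D$ and $z\in\operatorname{co}W$ with $\|z-d\|\le h$ and $f(a(d))>f(x)+2\tau$. Write $z=\sum_{i=1}^r\lambda_iw_i$ as a convex combination of $r\le n$ points of $W$ with positive weights. Evaluate $f$ along the path
$$p_0=x,\qquad p_i=p_{i-1}+\lambda_i\alpha h(u+w_i),\quad i=1,\dots,r.$$
Delete from $W$ one point $w_i$ for which
$$f(p_i)-f(p_{i-1})>\lambda_i\tau. \tag{6}$$

3. **Far poll:** If $W\ne\emptyset$, let $T$ be given by Lemma 4.1(ii). Evaluate $f(b(w,t))$ for all $w\in W$ and $t\in T$.

Step 2 is well defined. The representation of $z$ exists by Carathéodory's theorem. Moreover $p_r=a(z)$, so $f(p_r)-f(p_0)>\tau$, and (6) holds for some $i$.

**Proposition 4.1** *Both polls evaluate $f$ only in $B(x,3\alpha)$. Apart from $f(x)$, the ranked poll uses at most $4n^2(24/h)^{n-1}\log^2(3/h)$ values, and the pruned poll uses at most $8(64/h)^{n-1}$.*

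**Proof.** The near and far points were located above, and $\|p_i-x\|\le\sqrt2\,\alpha h$. For each $u$, the ranked poll uses at most

$$2M+(6/h)^k\log M\sum_{r=1}^M\frac1r\le(6/h)^k(1+\log M)^2\le(6/h)^kn^2\log^2(3/h)$$

values. The pruned poll makes at most $M$ deletions, each costing at most $n$ values. For each $u$ it therefore uses at most

$$(n+1)M+|W||T|\le2(16/h)^k$$

values. It remains to multiply by $|U|\le4^{k+1}$. ■

Either poll can be placed in the usual sufficient decrease framework.

**Algorithm 4.3 (Two-scale direct-search method)**

**Initialization**

Choose $x_0$, $\alpha_0>0$, one of the two polls, and functions $\rho:(0,\alpha_0]\to(0,\infty)$ and $h:(0,\alpha_0]\to(0,1/2]$. Evaluate $f(x_0)$.

**For $j=0,1,2,\dots$**

1. **Poll step:** Run the poll at $x_j$ with step size $\alpha_j$ and resolution $h(\alpha_j)$. Let $p$ be a best point that it evaluates.

2. **Update:** If $f(p)<f(x_j)-\rho(\alpha_j)$, the iteration is successful, and $(x_{j+1},\alpha_{j+1})=(p,\alpha_j)$. Otherwise it is unsuccessful, and $(x_{j+1},\alpha_{j+1})=(x_j,\alpha_j/2)$.

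## 5 Global convergence of two-scale direct search

The next theorem is the basis of the analysis. For about the price of a dense poll of resolution $h$, it delivers the accuracy of a dense poll of resolution $h^2$; compare (2).

**Theorem 5.1** *Let $f$ be $L$-Lipschitz on $B(x,3\alpha)$. Let $P$ consist of $x$ and the points evaluated by the ranked poll, or by the pruned poll with input $L$. Then*

$$\min_{p\in P}f(p)\le f(x)-\alpha\big(\chi_{3\alpha}(x)-4Lh^2\big).$$

*In particular, if such a poll is unsuccessful in Algorithm 4.3, then*

$$\chi_{3\alpha}(x)\le4Lh^2+\frac{\rho(\alpha)}{\alpha}. \tag{7}$$

**Proof.** Write $\chi=\chi_{3\alpha}(x)$. Since $x\in P$, we may assume $\chi>0$. The vector $v$ of Lemma 2.1(i) is a positive multiple of $u+y$ for some $u\in U$ and $y\in B_u$. As $\|u+y\|\ge1$,

$$f(q+\lambda(u+y))\le f(q)-\lambda\chi \tag{8}$$

whenever $\lambda\ge0$ and both points lie in $B(x,3\alpha)$. Choose $w\in D$ within $h$ of $y$, and write $y=w+hs$ with $s\in B_u$.

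We claim that the poll evaluates a far point $b(w,t)$ for which

$$\|t-s\|\le2\qquad\text{and}\qquad f(a(t-s))\le f(x)+4\tau. \tag{9}$$

*Ranked poll.* Let $w=w_r$. By (8), $f(a(y))\le f(x)$. Hence, for all $i\le r$,

$$f(a(w_i))\le f(a(w))\le f(x)+\tau.$$

Lemma 4.1(i) gives $t\in T_r$ with $t-s$ within $2h$ of one of these $w_i$. This proves (9).

*Pruned poll.* The point $w$ is never deleted. Indeed, if $w_i=w$ on a path in Step 2, the Lipschitz property and (8) give

$$f(p_i)\le f\big(p_{i-1}+\lambda_i\alpha h(u+y)\big)+L\lambda_i\alpha h\|w-y\|\le f(p_{i-1})+\lambda_i\tau,$$

so (6) fails. Thus $w$ belongs to the final set $W$. Lemma 4.1(ii) gives $t\in T$ and $z\in\operatorname{co}W$ with $\|t-s-z\|\le h$. Choose $d\in D$ within $h$ of $z$. Since Step 2 has ended, $f(a(d))\le f(x)+2\tau$. As $\|t-s-d\|\le2h$, we again obtain (9).

By (5), $b(w,t)=a(t-s)+\alpha(u+y)$. Combining (8) and (9),

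$$f(b(w,t))\le f(x)+4\tau-\alpha\chi,$$

which is the first assertion. At an unsuccessful iteration $\min_Pf\ge f(x)-\rho(\alpha)$, and (7) follows. ■

**Theorem 5.2** *Let $f$ be locally Lipschitz and bounded below. Apply Algorithm 4.3 with the ranked poll, where $h(\alpha)\to0$ and $\rho(\alpha)/\alpha\to0$ as $\alpha\downarrow0$. Then there are infinitely many unsuccessful iterations, and every limit point $x_*$ of the corresponding iterates satisfies $0\in\partial f(x_*)$.*

**Proof.** Since $f$ is bounded below, each step size admits only finitely many successful iterations. Hence infinitely many iterations are unsuccessful, and $\alpha_j\to0$.

Consider a subsequence of unsuccessful iterates tending to $x_*$. Applying (7) with a Lipschitz constant of $f$ near $x_*$ gives $\chi_{3\alpha_j}(x_j)\to0$ along it. For any $r>0$, upper semicontinuity of $\partial f$ and convexity of $\partial f(x_*)$ give $\partial_{3\alpha_j}f(x_j)\subseteq\partial f(x_*)+B(0,r)$ for large $j$ in the subsequence. Therefore $\operatorname{dist}(0,\partial f(x_*))\le r$. ■

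## 6 Worst case complexity of two-scale direct search

We work with the following problem class.

| | |
|---|---|
| Model: | $f$ is $L$-Lipschitz on $\mathbb{R}^n$ and $f(x_0)-\inf f\le\Delta$ |
| Oracle: | Values of $f$ |
| Solution: | A $(\delta,\epsilon)$-stationary point |

**Theorem 6.1** *Let $f$ belong to this class, and let $\delta>0$ and $0<\epsilon\le L$. Apply Algorithm 4.3 with the pruned poll and*

$$\alpha_0=\frac\delta3,\qquad\rho(\alpha_0)=\frac{\delta\epsilon}6,\qquad h(\alpha_0)=\sqrt{\frac{\epsilon}{8L}}.$$

*The iterate at the first unsuccessful iteration is $(\delta,\epsilon)$-stationary. Up to the end of that iteration, all trial points lie within $\delta$ of the current iterate, and the number of evaluations is at most*

$$1+8\Big(1+\frac{6\Delta}{\delta\epsilon}\Big)\Big(\frac{2^{15}L}{\epsilon}\Big)^{\frac{n-1}2}. \tag{10}$$

**Proof.** There are at most $6\Delta/(\delta\epsilon)$ successful iterations with step size $\alpha_0$. At the first unsuccessful one, (7) gives $\chi_\delta\le\epsilon/2+\epsilon/2$. Proposition 4.1 gives the remaining assertions, because $(64/h)^2=2^{15}L/\epsilon$. ■

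A single poll with these parameters is a $(\delta,\epsilon)$-poll, which proves the upper bound in (1). For $\delta=\epsilon$, the bound (10) is $\mathcal{O}(\epsilon^{-(n+3)/2})$, whereas (3) is $\mathcal{O}(\epsilon^{-(n+1)})$. The same exponent can be reached without knowing $L$, $\Delta$, or $\epsilon$.

**Theorem 6.2** *Let $f$ belong to the class above. Apply Algorithm 4.3 with the ranked poll, $\alpha_0=1/4$, $\rho(\alpha)=\alpha^2$, and $h(\alpha)=\sqrt\alpha$. For every $\epsilon\in(0,1/2)$, it generates an $(\epsilon,\epsilon)$-stationary iterate within $\mathcal{O}\big(\epsilon^{-(n+3)/2}\log^2(1/\epsilon)\big)$ evaluations.*

**Proof.** By (7), every unsuccessful iteration has $\chi_{3\alpha_j}(x_j)\le(4L+1)\alpha_j$. Put $\xi=\epsilon/(4L+3)<\alpha_0$. Since $\chi_\delta$ is nonincreasing in $\delta$, the first unsuccessful iteration with $\alpha_j\le\xi$ has an $(\epsilon,\epsilon)$-stationary iterate.

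Until then all step sizes exceed $\xi/2$, and a step size $\alpha$ is used at most $1+\Delta/\alpha^2$ times. Summing over the dyadic step sizes gives $\mathcal{O}(\xi^{-2})$ iterations. By Proposition 4.1, each costs $\mathcal{O}(\xi^{-(n-1)/2}\log^2(1/\xi))$ evaluations. ■

For $n\ge6$ we have $(n+3)/2<n-1$. For small $\epsilon$, either version is then cheaper in the worst case than any deterministic method that makes the gradient of a convolution smoothing with a given kernel at most $\epsilon$ (Theorem 3.2).

The two goals differ. For a kernel supported in the unit ball, $\nabla\tilde f(x,\mu)\in\partial_\mu f(x)$, so the smoothing criterion is the stronger one. Both imply Clarke stationarity in the limit.

## 7 Construction of worst case functions

The lower bounds of this section hold even if each evaluation reveals the germ of $f$ at the point, and hence every derivative that exists there. The first evaluation is at $x_0$, which we take to be the origin.

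We use a resisting oracle that chooses a hidden descent direction after seeing the queries. This mechanism comes from the deterministic lower bounds in [9, 11, 18], and exponential growth in $n$ is due to [5, 11]. We claim no novelty for either. We give a self-contained version with the exponent $(n-1)/2$ for every $n\ge2$, and then repeat it in stages.

Throughout the section,

$$0<\epsilon\le\frac L{14},\qquad N=\left\lfloor\Big(\frac{L}{14\epsilon}\Big)^{\frac{n-1}2}\right\rfloor,\qquad \ell(y)=-6\epsilon y_1.$$

For a unit vector $v$, define the norm

$$\|d\|_v=\max\{\epsilon\|d\|,\ \tfrac L2\|\Pi_vd\|\}.$$

**Lemma 7.1** *Let $Q\subset\mathbb{R}^n$ have at most $N$ points. There is a unit vector $v$ with the following properties.*

*(i) $\|q-q'\|_v>6\epsilon\|q-q'\|$ for all distinct $q,q'\in Q$.*

*(ii) If $\psi$ is 1-Lipschitz for $\|\cdot\|_v$, then $\ell+\psi$ is $L$-Lipschitz and decreases along $v$ at rate at least $2\epsilon$.*

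**Proof.** For a given pair, (i) fails only if $v$ lies in one of two caps of angular radius $\arcsin s$, where $s=12\epsilon/L$. The cap $\{v_1\ge1/2\}$ has area $\sigma(s_0)$, where $s_0=\sqrt3/2$, and $s/s_0<14\epsilon/L$. By (4), the excluded caps have total area at most

$$N(N-1)(14\epsilon/L)^{n-1}\sigma(s_0)<\sigma(s_0).$$

Thus (i) holds for some $v$ with $v_1\ge1/2$. For (ii), the Lipschitz constant is at most $6\epsilon+L/2\le L$, and the rate of decrease is at least $6\epsilon v_1-\|v\|_v\ge2\epsilon$. ■

**Theorem 7.1** *Let $\epsilon\le L/14$ and $\Delta\ge30\delta\epsilon$. No deterministic method returns a $(\delta,\epsilon)$-stationary point within $N$ evaluations for every function in the class of Section 6. Moreover, for any $\delta>0$, every $(\delta,\epsilon)$-poll needs more than $N$ evaluations in the worst case.*

**Proof.** Answer each query $q$ with the germ of $\ell-\ell(q)$, so that all reported values are zero. Continue until the method stops or has made $N$ queries. Let $Q$ be the set of queries, and take $v$ from Lemma 7.1. As in McShane's extension formula [14], define

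$$\psi(y)=\min_{q\in Q}\big\{-\ell(q)+(\|y-q\|_v-\kappa)_+\big\}.$$

This function is 1-Lipschitz for $\|\cdot\|_v$. Since $|\ell(q)-\ell(q')|<\|q-q'\|_v$ for distinct queries, we can fix $\kappa>0$ so small that $\psi=-\ell(q)$ near each $q\in Q$.

Given any point $\hat x$, let $c(y)$ be the number in $[-2\delta,2\delta]$ closest to $y_1-\hat x_1$, and put

$$f(y)=\max\big\{\ell(y)+\psi(y),\ -6\epsilon(c(y)+3\delta)\big\}.$$

The second term takes values in $[-30\delta\epsilon,-6\delta\epsilon]$. Hence $f$ belongs to the class and reproduces all the answers. On the open ball of radius $2\delta$ around $\hat x$, the function $f-\ell$ is the maximum of $\psi$ and a constant. Lemmas 7.1(ii) and 2.1(ii) give $\chi_\delta(\hat x)\ge2\epsilon$.

Since the answers come from a function in the class, a method with budget $N$ must have stopped. Taking $\hat x$ to be its output proves the first assertion. For a poll at $x_0$, take $\hat x=x_0$: no smaller value has been found, and $x_0$ is not $(\delta,\epsilon)$-stationary. ■

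This completes the proof of (1). We next show that the factor $\Delta/(\delta\epsilon)$ in (10) is also needed by methods that take short steps. A *descent method of range $R$* evaluates $f$ only within distance $R$ of its current iterate. It replaces that iterate only by an evaluated point with a strictly smaller value.

**Theorem 7.2** *Let $\epsilon\le L/14$, $R\ge\delta$, and $J=\lfloor\Delta/(192R\epsilon)\rfloor\ge1$. For every deterministic descent method of range $R$, there is a function in the class of Section 6 for which none of the first $JN$ evaluated points is $(\delta,\epsilon)$-stationary.*

**Proof.** Divide the evaluations into stages $i=0,\dots,J-1$ of $N$ queries each. Let $Q_i$ be the set of queries of stage $i$, which may be smaller or empty if the method stops. Put

$$t_i=32iR,\qquad\phi_i(y)=6\epsilon(y_1-t_i)_+,\qquad S_i=\{y:t_i-13R<y_1<t_i+15R\}.$$

At the end of stage $i$ we will define a function $\psi_i\ge0$ that vanishes outside $S_i$. During stage $i$, a query $q$ is answered with the germ at $q$ of

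$$y\mapsto\ell(y)+\sum_{r<i}\psi_r(y)+\phi_i(q).$$

The reported value equals $-6\epsilon t_i$ if $q_1\ge t_i$, and is larger otherwise.

We first show by induction that

$$q_1\le t_i+2R\qquad\text{for all }q\in Q_i. \tag{11}$$

No value reported up to the end of stage $i$ is below $-6\epsilon t_i$. Every evaluated point with a larger value has first component at most $t_i$; for earlier stages this follows from the induction hypothesis. Thus all queries satisfy $q_1\le t_i+R$ as long as the iterate has a value above $-6\epsilon t_i$. The first iterate with value $-6\epsilon t_i$, if there is one, is among these queries, or is $x_0$ when $i=0$. It cannot be replaced during the stage, and (11) follows.

At the end of the stage, apply Lemma 7.1 to $Q_i$ to obtain a direction $v$, and set

$$\psi_i(y)=\max\Big\{0,\ \max_{q\in Q_i}\big[\phi_i(q)-(\|y-q\|_v-\kappa)_+\big]\Big\},$$

with $\psi_i=0$ if $Q_i$ is empty. This function is 1-Lipschitz for $\|\cdot\|_v$. Since $\phi_i$ is $6\epsilon$-Lipschitz, Lemma 7.1(i) lets us choose $\kappa\in(0,\epsilon R]$ so that $\psi_i=\phi_i(q)$ near each $q\in Q_i$. If $\psi_i(y)>0$, then some $q\in Q_i$ with $t_i<q_1\le t_i+2R$ satisfies

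$$\epsilon\|y-q\|\le\|y-q\|_v<\phi_i(q)+\kappa\le13\epsilon R.$$

Hence $y\in S_i$, as required.

Finally, define

$$f=\max\Big\{\ell+\sum_{i<J}\psi_i,\ -6\epsilon t_J\Big\}.$$

The slabs $S_i$ are at distance at least $4R$ from one another. Thus $\sum_i\psi_i=\max_i\psi_i$, and $f$ is $L$-Lipschitz. By (11), each $\psi_i$ vanishes near the queries of earlier stages, and the constant term is inactive within $2R$ of every query. So $f$ reproduces all the answers. Also $f(x_0)=0$ and $f\ge-192JR\epsilon\ge-\Delta$.

The open ball of radius $2R$ around a query $q$ meets at most one slab. On this ball $f=\ell+\psi_i$ for some $i$. Lemmas 7.1(ii) and 2.1(ii) give $\chi_\delta(q)\ge2\epsilon$. ■

**Corollary 7.1** *Let $\epsilon\le L/14$ and $K=\Delta/(\delta\epsilon)\ge192$, and consider the problem class of Section 6.*

*(i) The least worst case number $\mathcal{N}$ of evaluations among all deterministic methods satisfies*

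$$\Big(\frac L{14\epsilon}\Big)^{\frac{n-1}2}\le\mathcal{N}\le49K\Big(\frac{2^{15}L}\epsilon\Big)^{\frac{n-1}2}.$$

*(ii) Among deterministic descent methods of range $\delta$ that return an evaluated point, the least worst case number is $K(L/\epsilon)^{(n-1)/2}$, up to factors depending only on $n$.*

**Proof.** The method of Theorem 6.1 has range $\delta$, and (10) is at most the upper bound in (i). The lower bounds are Theorems 7.1 and 7.2. ■

## 8 Conclusions

A descent direction does not have to be close to any polling direction. It is enough that it be close to a chord that starts at a low point. Using such chords reduces the cost of a deterministic poll to the square root of the cost of dense polling, and no deterministic poll does better in order, even with derivatives. Two batches of comparisons already achieve this up to logarithmic factors, whereas a fixed poll cannot.

For the whole minimization with $\delta=\epsilon$, the exponent $(n+3)/2$ is exact for deterministic descent methods of range $\mathcal{O}(\epsilon)$. For unrestricted deterministic methods we have shown only that the exponent lies between $(n-1)/2$ and $(n+3)/2$. This determines its growth with $n$, but leaves open how much long steps can save.

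We have not optimized the constants or tested the polls numerically. Their cost remains exponential in $n$, as it must for deterministic methods on this class. A practical version would need economical constructions of the coverings in Lemma 4.1.
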